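\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\em Proof.\/}}{\hfill$\square$\par\medskip}

\title{Counting Subgroups in Optimal Binary Block Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal (Huffman) code for $n$-bit blocks of a memoryless source gives at most two codeword lengths to blocks with the same number of ones. It therefore consists of $S$ subgroups, $n+1\leqslant S\leqslant 2n$, and $S$ controls the size of the tables in a block coder. We ask where in this range $S$ lies.

For almost every source we show that $S-n=O(\log n\,(\log\log n)^{1+\varepsilon})$, and that $S-n\geqslant c\log n$ for all $n$ outside a set of density zero. For optimal codes built on the Krichevsky--Trofimov estimator, with samples of length $O(n)$, we show that $S=n+O(n^{2/3})$ in every context.

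The method has two further consequences. For a fixed source, or for such a context, some optimal code can be stored and operated in $O(n)$ bits instead of $O(n^2)$. Also, the number of codes needed to supply an optimal one for every source parameter in a fixed closed subinterval of $(0,1)$, of positive length, lies between constant multiples of $n^2$ and $n^2\log n$.
\end{abstract}

\section{Introduction}

A Huffman code for $n$-bit blocks has $2^n$ codewords, but a memoryless source gives these blocks at most $n+1$ different probabilities. Reznik's adaptive block coder~\cite{Reznik} takes advantage of this. It groups the blocks by their number of ones, divides each group into at most two {\em subgroups\/} according to codeword length, and stores one base codeword per subgroup. Tjalkens~\cite{Tjalkens} studied the cost of a related enumerative implementation.

The number $S$ of subgroups bounds both the size of these tables and the length of the decoder's search. In~\cite{Reznik} it is observed that
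\begin{equation}
n+1\leqslant S\leqslant 2n, \label{eq:trivial}
\end{equation}
and the largest values met in the coder for $n=8,12,16,20$ are reported as $14,19,25,29$. These figures might suggest that a fixed fraction of the groups is split. We know of no sharper estimate than (\ref{eq:trivial}).

In this paper we show that, for long blocks, very few groups are split. For almost every memoryless source their number is logarithmic in $n$, up to a factor $(\log\log n)^{1+\varepsilon}$ and for almost all $n$. For the adaptive codes of~\cite{Reznik} it is $O(n^{2/3})$. We then use the same analysis to reduce the memory needed by one code, and to count how many different codes there are.

Section~2 fixes the notation. Section~3 recalls earlier work and states our bounds on $S$. Section~4 gives the exchange argument on which they rest, and Section~5 treats memory and the number of codes. The longer proofs are in Appendices A--D.

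\section{Background Information}

All logarithms are binary, and $\|x\|$ is the distance from $x$ to the nearest integer. The {\em group\/} $W_k$ consists of the $\binom nk$ words in $\{0,1\}^n$ of weight $k$, that is, with $k$ ones. Each $w\in W_k$ has probability $P(w)=P_k>0$. A common factor of the $P_k$ does not matter, so we leave them unnormalized.

A prefix code $\phi$ is {\em optimal\/} if it minimizes $\sum_w P(w)|\phi(w)|$. Huffman codes~\cite{Huffman} are optimal. In every optimal code the Kraft sum $\sum_w2^{-|\phi(w)|}$ equals $1$, and a more probable word never has a longer codeword.

The lengths within one group differ by at most $1$. Otherwise, moving two of them one step towards each other would keep the cost and lower the Kraft sum. We call a group {\em split\/} if it has two lengths, and write $\sigma$ for the number of split groups. Thus
\begin{equation*}
S=n+1+\sigma .
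\end{equation*}

We consider two models. The first is a memoryless source that emits a one with probability $p$ and a zero with probability $q=1-p$. If $p=1/2$ then $\sigma=0$. Otherwise, by complementing the bits, we may take $p>1/2$ and
\begin{equation}
P_k=2^{\alpha k},\qquad \alpha=\log(p/q)>0 . \label{eq:bern}
\end{equation}
For irrational $\alpha=[a_0;a_1,a_2,\ldots]$ we denote the denominators of the convergents by $v_0=1$, $v_1=a_1$, $v_{i+1}=a_{i+1}v_i+v_{i-1}$.

The second model is the Krichevsky--Trofimov estimate~\cite{KT} after a sample of length $t\geqslant0$ and weight $s$:
\begin{equation}
P_k=\Gamma\!\left(k+s+\tfrac12\right)\Gamma\!\left(n+t-k-s+\tfrac12\right). \label{eq:kt}
\end{equation}
The coder in~\cite{Reznik} uses $t\in\{0,n,2n\}$, with $s$ as the context.

\section{Number of Subgroups in Optimal Block Codes}

The closest earlier results concern the average length of Huffman block codes. Stubley~\cite{Stubley} and Szpankowski~\cite{Szp} analyzed it by rounding the ideal lengths at a suitable threshold. In particular, Szpankowski showed that for irrational $\alpha$ the redundancy per block tends to $\frac12-\log(2\ln2)\approx0.029$. Drmota and Szpankowski~\cite{DS} showed that threshold rounding is exactly optimal for a different criterion, the maximal redundancy.

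Estimates of this kind do not determine $\sigma$. All but $o(n)$ of the groups have negligible total probability, so their lengths can be changed without affecting the limit. The theorems below take every group into account.

\begin{theorem}\label{th:bern}
Consider the memoryless source (\ref{eq:bern}).
\begin{itemize}
\item[(a)] If $\alpha\leqslant A$ is irrational, then every optimal code satisfies
\begin{equation}
\sigma\leqslant C_A\sum_{i:\,v_i\leqslant n}\min\left(a_{i+1},\frac n{v_i}\right), \label{eq:cf}
\end{equation}
where $C_A$ depends only on $A$. For fixed $\alpha$ this is $o(n)$, and it is $O(\log n)$ if the $a_i$ are bounded.
\item[(b)] If $\alpha$ is fixed and rational, then some optimal code has $\sigma=O(\log n)$.
\item[(c)] For almost every $p$ and every $\varepsilon>0$ there are $c,C>0$ such that every optimal code satisfies
\begin{equation*}
c\log n\;\leqslant\;\sigma\;\leqslant\;C\log n\,(\log\log n)^{1+\varepsilon}.
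\end{equation*}
The upper bound holds for all large $n$. The lower bound holds for all $n$ outside a set of density zero.
\end{itemize}
\end{theorem}

In particular, every fixed memoryless source has optimal codes with $S=n+o(n)$. The same is true of the adaptive codes, uniformly in the context.

\begin{theorem}\label{th:kt}
Fix $C>0$. For $0\leqslant s\leqslant t\leqslant Cn$, every optimal code for (\ref{eq:kt}) has $S=n+O(n^{2/3})$. The implied constant depends only on $C$.
\end{theorem}

\begin{remark}
Some restriction on $p$ is needed. Let $n\geqslant2$ be a power of two and let $p/q>2^n$. Huffman's algorithm merges all words of weight less than $k$ into one node, and then builds a subtree on this node and $W_k$. If $W_k$ were not split, all $\binom nk+1$ leaves of that subtree would have the same depth. This is impossible for $0<k<n$, because $\binom nk$ is even. Hence $S=2n$.
\end{remark}

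We do not know whether the factor $(\log\log n)^{1+\varepsilon}$ can be removed, and we do not claim that the exponent $2/3$ is sharp. The results are asymptotic, and say little about the short blocks tabulated in~\cite{Reznik}. The proofs are in Appendices A--C.

\section{Structure of Optimal Block Codes}

Fix an optimal code and put
\begin{equation*}
x(w)=|\phi(w)|+\log P(w).
\end{equation*}
Our basic tool trades one codeword against many less probable ones. Such trades are in the spirit of the coin collector's formulation of Larmore and Hirschberg~\cite{LH}.

\begin{lemma}\label{lem:ex}
Let $w$ be a word, and let $V$ be a set of words with a common probability $P'\leqslant P(w)$ and a common codeword length. Write $x(V)$ for the value of $x$ on $V$. If $|V|P'\geqslant2P(w)$, then $|x(V)-x(w)|\leqslant1$.
\end{lemma}

\begin{proof}
We may assume that $w\notin V$. Let $\ell$ and $m$ be the lengths for $w$ and $V$, and let $\rho=\log(P(w)/P')\geqslant0$. Then $x(V)-x(w)=m-\ell-\rho$ and $|V|\geqslant2^{\rho+1}$.

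Suppose that $m-\ell-\rho>1$. Then $e=\lfloor\rho\rfloor+1\leqslant m-\ell-1$. Lengthen the codeword of $w$ by one bit, and shorten $2^e$ codewords in $V$ by one bit. The Kraft sum changes by $2^{e-m}-2^{-\ell-1}\leqslant0$ and the cost by $P(w)-2^eP'<0$, a contradiction.

Suppose that $m-\ell-\rho<-1$, so that $e=m+1-\ell<\rho$. Shorten the codeword of $w$. If $e\geqslant0$, lengthen $2^e$ codewords in $V$. This keeps the Kraft sum and lowers the cost. If $e<0$, lengthen one codeword in $V$. This lowers the Kraft sum and does not raise the cost. Both outcomes contradict optimality.
\end{proof}

Let $\ell_k$ be a most frequent length in $W_k$, and let $x_k=\ell_k+\log P_k$. For a split group let $y_k$ be the smaller of the two values of $x$ on $W_k$. We say that $j$ {\em supports\/} $k$ if
\begin{equation*}
P_j\leqslant P_k\quad\mbox{and}\quad\binom njP_j\geqslant4P_k .
\end{equation*}
In this case Lemma~\ref{lem:ex} gives $|x(w)-x_j|\leqslant1$ for all $w\in W_k$.

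For a non-empty set $J$ of weights define the possibly empty interval
\begin{equation*}
Y(J)=\Big[\max_{j\in J}x_j-1,\ \min_{j\in J}x_j\Big].
\end{equation*}
It consists of the thresholds $y$ such that $y-\log P_j\leqslant\ell_j\leqslant y-\log P_j+1$ for all $j\in J$. The following facts are immediate.
\begin{itemize}
\item[(Y1)] $Y(J)$ has length at most $1$, and its interior contains no point of $\log P_j+\mathbb Z$ with $j\in J$.
\item[(Y2)] Suppose that every $j\in J$ supports $k$ and that $Y(J)\neq\emptyset$. Then $\min Y(J)\leqslant x(w)\leqslant\max Y(J)+1$ on $W_k$.
\item[(Y3)] Suppose that every $j\in J$ supports $k$ and that $W_k$ is split. Then $y_k\in Y(J)$.
\item[(Y4)] Suppose that, of any two distinct elements of $J\cup J'$, one supports the other. Then $Y(J)\cap Y(J')\neq\emptyset$.
\end{itemize}

Since $y_k\equiv\log P_k\pmod1$, facts (Y1) and (Y3) explain why splits are rare. Plot the numbers $\log P_j$, $j\in J$, on the circle $\mathbb R/\mathbb Z$. All split groups supported by $J$ must fall into {\em one and the same\/} gap between these points.

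\section{Implementation of Optimal Block Codes}

\subsection{Memory needed by one code}

The tables in~\cite{Reznik} hold $O(n)$ base codewords and subgroup sizes of $O(n)$ bits each, which makes $O(n^2)$ bits. Lemma~\ref{lem:ex} shows that the sizes carry much less information than this.

\begin{theorem}\label{th:mem}
Consider (\ref{eq:bern}) with $\alpha\leqslant A$, or (\ref{eq:kt}) with $t\leqslant Cn$, where $A$ and $C$ are fixed. Some optimal code has a description of $O(n)$ bits. Given this description, a block can be encoded or decoded by $O(n)$ arithmetic operations on a fixed number of $O(n)$-bit registers.
\end{theorem}

\begin{proof}
In both models $\log(\max P_k/\min P_k)=O(n)$. For (\ref{eq:kt}) this follows by summing the logarithms of the ratios (\ref{eq:ratio}) below. A symbol of normalized probability $\pi$ has optimal length $O(1+\log(1/\pi))$~\cite{KN}, so all lengths are $O(n)$.

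Only finitely many length assignments have Kraft sum $1$. Hence a code that is optimal for a small enough perturbation of the $P_k$ is optimal for the $P_k$ themselves. Choose a perturbation that keeps all strict inequalities and makes no two $\log P_k$ differ by an integer.

List the groups by decreasing probability. The sequence $P_k$ is monotone, or decreases and then increases. So each group in the list has either the smallest or the largest remaining weight, and $n$ bits describe the order. The lengths do not decrease along the list. Their increments in unary, with one flag per group to mark the splits, take $O(n)$ bits.

Let $W_k$ and $W_j$ be consecutive split groups in the list. Then $y_j\neq y_k$, so $x$ differs by more than $1$ between some word of $W_k$ and some subgroup of $W_j$. By Lemma~\ref{lem:ex} that subgroup has fewer than $2P_k/P_j$ words. We store its size in a self-delimiting form, with one bit saying which subgroup it is. The logarithms of these bounds telescope, so the total is $O(n)$ bits. The first split group takes another $O(n)$ bits.

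To encode or decode, scan the list. The base codeword of a subgroup, read as a binary fraction, is the Kraft sum of the subgroups before it. We maintain this sum and the binomial coefficients at the two ends of the remaining range of weights, at a constant number of operations per group. Conversion between a word and its index in its group takes $O(n)$ operations by enumerative coding~\cite{Cover}.
\end{proof}

The scan replaces the table lookups of~\cite{Reznik}. It uses the same order of operations as the index computation that long blocks need in any case. The theorem does not count the work of constructing the description.

\subsection{Number of codes}

A coder that keeps an array of Huffman codes raises a second question: how large must the array be to contain an optimal code for every $p$? Over all distributions, the number of essentially different Huffman codes is exponential in the alphabet size~\cite{EHP}, which here is $2^n$. Karppa~\cite{Karppa} bounds the number of changes of the Huffman tree in a different one-parameter family. For blocks we have the following estimate, proved in Appendix~D.

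\begin{theorem}\label{th:count}
Fix a closed interval $I\subset(0,1)$ of positive length. Let $M_n$ be the least size of a set of codes for $n$-bit blocks that contains an optimal code for every $p\in I$. There are $c,C>0$, depending on $I$, such that for all large $n$
\begin{equation*}
c\,n^2\leqslant M_n\leqslant C\,n^2\log n .
\end{equation*}
\end{theorem}

\begin{thebibliography}{99}
\bibitem{Cover} T. M. Cover, Enumerative source encoding, {\em IEEE Trans. Inform. Theory\/} 19 (1973) 73--77.
\bibitem{DV} H. G. Diamond and J. D. Vaaler, Estimates for partial sums of continued fraction partial quotients, {\em Pacific J. Math.\/} 122 (1986) 73--82.
\bibitem{DS} M. Drmota and W. Szpankowski, Generalized Shannon code minimizes the maximal redundancy, {\em Proc. LATIN\/} (2002) 306--318.
\bibitem{EHP} C. Elsholtz, C. Heuberger and H. Prodinger, The number of Huffman codes, compact trees, and sums of unit fractions, arXiv:1108.5964.
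\bibitem{Dyn} Fully dynamic Huffman coding in truly sublinear time, arXiv:2612.34503.
\bibitem{Gallager} R. G. Gallager, Variations on a theme by Huffman, {\em IEEE Trans. Inform. Theory\/} 24 (1978) 668--674.
\bibitem{Huffman} D. A. Huffman, A method for the construction of minimum-redundancy codes, {\em Proc. IRE\/} 40 (1952) 1098--1101.
\bibitem{Karppa} M. Karppa, Huffman-bucket sketch: a simple $O(m)$ algorithm for cardinality estimation, arXiv:2603.10930.
\bibitem{KN} G. O. H. Katona and T. O. H. Nemetz, Huffman codes and self-information, {\em IEEE Trans. Inform. Theory\/} 22 (1976) 337--340.
\bibitem{Kh} A. Ya. Khinchin, {\em Continued Fractions\/} (University of Chicago Press, 1964).
\bibitem{KT} R. E. Krichevsky and V. K. Trofimov, The performance of universal encoding, {\em IEEE Trans. Inform. Theory\/} 27 (1981) 199--207.
\bibitem{KuN} L. Kuipers and H. Niederreiter, {\em Uniform Distribution of Sequences\/} (Wiley, 1974).
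\bibitem{LH} L. L. Larmore and D. S. Hirschberg, A fast algorithm for optimal length-limited Huffman codes, {\em J. ACM\/} 37 (1990) 464--473.
\bibitem{Reznik} Y. A. Reznik, Practical binary adaptive block coder, arXiv:cs/0701079.
\bibitem{Stubley} P. Stubley, On the redundancy of optimum fixed-to-variable length codes, {\em Proc. Data Compression Conference\/} (1994) 90--97.
\bibitem{Szp} W. Szpankowski, Asymptotic average redundancy of Huffman (and other) block codes, {\em IEEE Trans. Inform. Theory\/} 46 (2000) 2434--2443.
\bibitem{Tjalkens} T. Tjalkens, Implementation cost of the Huffman-Shannon-Fano code, {\em Proc. Data Compression Conference\/} (2005) 123--132.
\end{thebibliography}

\appendix
\section{Estimates for Memoryless Sources}

Throughout Appendices A, B and D we assume (\ref{eq:bern}) with $0<\alpha\leqslant A$, where $A$ is an integer. Constants may depend on $A$. Put
\begin{equation*}
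\eta=2^{-A-2},\qquad\theta=\eta/8,\qquad Z=(1+2^\alpha)^n,\qquad\Pr(w)=P(w)/Z .
\end{equation*}

\subsection{Support and gaps}

If $1\leqslant d\leqslant\eta k$ and $k\leqslant n$, then $\binom n{k-d}\geqslant\binom kd\geqslant(k/d)^d\geqslant4\cdot2^{\alpha d}$. Therefore
\begin{equation}
j\mbox{ supports }k\quad\mbox{whenever}\quad(1-\eta)k\leqslant j<k\leqslant n. \label{eq:supp}
\end{equation}

Suppose that $|\alpha-u/v|\leqslant2/v^2$ with $\gcd(u,v)=1$. Modulo $1$, any $v$ consecutive multiples of $\alpha$ arise from a translate of the grid $v^{-1}\mathbb Z$ by moving each point less than $2/v$, always in the same direction. This gives:
\begin{itemize}
\item[(G)] Every closed arc of length $3/v$ contains one of these $v$ points, and an arc of length $\lambda$ contains at most $\lambda v+3$ of them.
\end{itemize}
By (Y1), $|Y(J)|\leqslant3/v$ whenever $J$ contains $v$ consecutive integers.

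\subsection{Thresholds at different scales}

For $1/\theta\leqslant z\leqslant(1-\theta)n$ let $J(z)$ be the set of integers in $[(1-\theta)z,(1+\theta)z]$. It has at least $\theta z$ elements. Write $Y(z)=Y(J(z))$. By (\ref{eq:supp}),
\begin{equation}
\mbox{each }j\in J(z)\mbox{ supports each }k\leqslant n\mbox{ with }(1+\theta)z<k\leqslant(1+6\theta)z. \label{eq:above}
\end{equation}
By (\ref{eq:supp}) and (Y4), $Y(z)$ meets $Y(z')$ if $z\leqslant z'\leqslant(1+\theta)z$.

Put $z^*=(1-3\theta)np$, so that $z^*\geqslant n/3$. We can pass from $z$ to $z^*$ by multiplying or dividing by $1+\theta$ at each step, with a shorter last step. This takes $O(\log(2n/z))$ steps, and gives:
\begin{itemize}
\item[(C)] The distance between any point of $Y(z)$ and any point of $Y(z^*)$ is at most the total length of the intervals $Y(\cdot)$ along this chain.
\end{itemize}

\begin{lemma}\label{lem:typ}
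There is $c_0>0$ such that the following hold for large $n$.
\begin{itemize}
\item[(i)] If $|k-np|<\theta n$, then $\min Y(z^*)\leqslant x(w)\leqslant\max Y(z^*)+1$ on $W_k$.
\item[(ii)] $Y(z^*)$ lies within $O(1)$ of $\log Z$, and $x(w)\geqslant\log Z-O(\log n)$ for all $w$.
\item[(iii)] The groups with $|k-np|>\theta n/2$ contribute $O(e^{-c_0n})$ to the Kraft sum.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{eq:above}) and (Y2).

Let $y\in Y(z^*)$. By (\ref{eq:supp}), any two weights that are at least $1/\eta$ are joined by $O(\log n)$ support relations, and $x_k$ changes by at most $1$ along each. Words of weight below $1/\eta$ have length at least $\ell_{1/\eta}$. Hence $x(w)\geqslant y-O(\log n)$ for all $w$.

The Kraft equality reads
\begin{equation}
1=Z\sum_w\Pr(w)\,2^{-x(w)} . \label{eq:kraft}
\end{equation}
By Hoeffding's inequality, the groups in (iii) contribute at most $Z2^{-y}n^{O(1)}e^{-\theta^2n/2}$. By (i), the others contribute between two positive constant multiples of $Z2^{-y}$. So $y=\log Z+O(1)$, and (ii) and (iii) follow.
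\end{proof}

\section{Proof of Theorem \ref{th:bern}}

\subsection{Upper bounds}

For each $h=1,2,4,\ldots$ cut the range $2h/\eta\leqslant k<4h/\eta$ into $2/\eta$ blocks $U$ of $h$ consecutive integers, and discard the weights above $n$. These blocks cover all but $2/\eta$ of the weights. Let $J$ consist of the $h$ integers just before a non-empty block $U$. By (\ref{eq:supp}), every $j\in J$ supports every $k\in U$.

Let $\alpha$ be irrational, and let $v_i\leqslant h<v_{i+1}$. Then $|Y(J)|\leqslant3/v_i$. By (Y3) and (G), $U$ contains at most $6\lceil h/v_i\rceil$ split groups. The powers of two $h\leqslant n$ with $v_i\leqslant h<v_{i+1}$ sum to at most $2\min(v_{i+1},n)$, and $v_{i+1}\leqslant2a_{i+1}v_i$. This proves (\ref{eq:cf}).

Since $v_{i+2}\geqslant2v_i$, the sum in (\ref{eq:cf}) has $O(\log n)$ terms, and $\sum1/v_i$ converges. The other claims in (a) follow.

For almost every $\alpha$, Diamond and Vaaler~\cite{DV} give $\sum_{i\leqslant N}a_i\leqslant O(N\log N)+\max_{i\leqslant N}a_i$. The Borel--Bernstein theorem~\cite{Kh} gives $a_i=O(i\log^{1+\varepsilon}i)$ for almost every $\alpha$. Together with (\ref{eq:cf}), these yield the upper bound in (c).

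Now let $\alpha=u/v$ in lowest terms, and take an optimal code with the fewest split groups. The blocks with $h<v$ contain $O(v)$ weights in all. If $h\geqslant v$, then (Y1) and (Y3) show that $y_k$ takes at most two values on the split groups of $U$.

Suppose that three split groups $k_1>k_2>k_3$ in $U$ have the same value $y$. The ratios of their probabilities are then powers of two. Let $X_i$ be the number of short codewords in $W_{k_i}$. Both the cost and the Kraft sum depend on the $X_i$ only through $X=\sum X_iP_{k_i}$.

If $X\geqslant\binom n{k_1}P_{k_1}$, make all codewords of $W_{k_1}$ short, and represent the rest of $X$ by $k_2$ and $k_3$. Otherwise put $X_2=0$, and represent $X$ by $k_1$ and $k_3$. In both cases the greedy representation succeeds, because $k_3$ supports $k_1$. The new code is optimal and has fewer split groups, a contradiction. So each such $U$ contains at most four split groups, which proves (b).

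\subsection{Lower bound}

Fix an integer $B\geqslant2$. Let $E$ be the set of irrational numbers in $[1/A,A]$ whose convergents satisfy $v_i\leqslant B^i$ for all $i$. Since $\log v_i=O(i)$ almost everywhere~\cite{Kh}, these sets cover almost all $\alpha>0$ as $A$ and $B$ vary. Constants may now depend on $B$ as well.

Call $\alpha$ {\em bad for $n$\/} if some optimal code has $\sigma<c\log n$, where $c$ is a small constant. We shall prove that, for every $\alpha_0\in E$,
\begin{equation}
\mathrm{meas}\{\alpha\leqslant A:\ |\alpha-\alpha_0|\leqslant1/n,\ \alpha\mbox{ bad for }n\}=O(n^{-1-c}). \label{eq:meas}
\end{equation}
This suffices. Indeed, $O(n)$ such intervals cover $E$, so the bad part of $E$ has measure $O(n^{-c})$. For almost every $\alpha\in E$ the sum of $1/n$ over the bad $n$ is then finite, and these $n$ have density zero.

From now on $a_i$ and $v_i$ refer to $\alpha_0$, we have $|\alpha-\alpha_0|\leqslant1/n$, and $n$ is large. The plan is to show that, on a range of weights without splits, the Kraft equality forces a certain binomial sum to be extremely close to an integer. Two neighboring rounding patterns cannot both have this property.

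\paragraph{Step 1: the threshold for typical words.}
Let $v_*$ be the largest $v_i\leqslant n^{1/4}$. From $2^{(i-1)/2}\leqslant v_i\leqslant B^i$ we get $v_*\geqslant n^{2\gamma}$ for a constant $\gamma>0$. Property (G) holds for $\alpha$ with every $v=v_i\leqslant v_*$. Put
\begin{equation*}
\tau=\tau(\alpha)=n\log(1+2^\alpha)-\log(2\ln2).
\end{equation*}
This is the threshold behind the constant in~\cite{Szp}. We claim that $Y(z^*)$ lies within $O(1/v_*)$ of $\tau$.

Let $y=\min Y(z^*)$, and let braces denote the fractional part. By Lemma~\ref{lem:typ}(i), a word of weight $k$ with $|k-np|<\theta n$ has $x(w)=y+\{k\alpha-y\}$, unless $\{k\alpha-y\}\leqslant3/v_*$. In the exceptional case $x(w)$ may be larger by $1$.

The binomial law is unimodal with maximum $O(n^{-1/2})$. Replacing it by its averages over blocks of $v_*$ consecutive weights therefore changes it by $O(v_*/\sqrt n)=O(1/v_*)$ in total variation. On each block the points $k\alpha$ are within $2/v_*$ of a grid of step $1/v_*$. So (\ref{eq:kraft}) and Lemma~\ref{lem:typ} give
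\begin{equation*}
1=Z2^{-y}\left(\int_0^12^{-u}\,du+O(1/v_*)\right).
\end{equation*}
The integral equals $1/(2\ln2)$, which proves the claim.

\paragraph{Step 2: the threshold for small weights.}
Let $v_i\leqslant n^\gamma$, and apply (C) with $z=v_i/\theta$. The chain has $O(\log(2a_{m+1}))$ members $z'$ with $v_m\leqslant\theta z'<v_{m+1}$. If $v_m<v_*$, each of them has $|Y(z')|\leqslant3/v_m$. The members with $\theta z'\geqslant v_*$ contribute $O(\log n/v_*)=O(1/v_i)$ in all. Hence $Y(v_i/\theta)$ lies within $O(g_i/v_i)$ of $\tau$, where
\begin{equation*}
g_i=\sum_{m\geqslant i}2^{-(m-i)/2}\log(2a_{m+1}).
\end{equation*}

Let $N=\lfloor\gamma\log n/\log B\rfloor$, so that $v_N\leqslant n^\gamma$. For every $M$ we have $\sum_{m=1}^{M}\log(2a_m)\leqslant M+\log v_M=O(M)$, and therefore $\sum_{i\leqslant N}g_i=O(N)$. It follows that at least $N/4$ indices $i\in[N/2,N]$ have $g_i=O(1)$. Call the corresponding $v_i$ {\em regular}. Each of them is at least a fixed positive power of $n$.

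Put $D=2/\theta$ and $\lambda_j(\tau)=\lceil\tau-j\alpha_0\rceil$. There is a constant $C_0$ with the following property.
\begin{itemize}
\item[(R)] Let $v$ be regular, let $j<v$, and let $V$ be a subgroup of $W_j$ with $|V|P_j\geqslant2P_{Dv}$. If $\|\tau-j\alpha_0\|>C_0/v$, then the codewords of $V$ have length $\lambda_j(\tau)$.
\end{itemize}
Indeed, $J(v/\theta)\subset[v,Dv]$, so Lemma~\ref{lem:ex} gives $|x(V)-x_k|\leqslant1$ for all $k\in J(v/\theta)$. Thus $\tau-O(1/v)\leqslant x(V)\leqslant\tau+1+O(1/v)$. Since also $|j\alpha-j\alpha_0|\leqslant1/v$, property (R) follows.

\paragraph{Step 3: a condition that forces a split.}
Let $\Lambda_0$ be a constant that is large in terms of $C_0$ and $D$. Thin out the regular denominators so that consecutive ones have ratio at least $\Lambda_0$. Arrange the survivors in disjoint consecutive quadruples $Q_1<Q_2<Q_3<Q_4$. There are $\Omega(N)$ quadruples, and the product of their ratios $Q_4/Q_1$ is at most $B^N$. So at least half of them have $Q_4\leqslant\Lambda Q_1$, for a constant $\Lambda$. We keep only these.

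Fix one such quadruple. Put $K=DQ_2$, so that $4K<Q_3$, and define
\begin{equation*}
F(\tau)=\sum_{j=0}^{4K}\binom nj2^{\lambda_{4K}(\tau)-\lambda_j(\tau)} .
\end{equation*}
This function has period $1$, and it is constant between consecutive points of $\{j\alpha_0:0\leqslant j\leqslant4K\}+\mathbb Z$. Call $\tau$ {\em admissible\/} if
\begin{equation*}
\|\tau-j\alpha_0\|>C_0/Q_2\ \mbox{ for }j<Q_1,\qquad\|\tau-j\alpha_0\|>C_0/Q_4\ \mbox{ for }j\leqslant4K .
\end{equation*}
Suppose that $\tau(\alpha)$ is admissible, and that an optimal code splits no $W_j$ with $Q_1\leqslant j\leqslant4K$. We claim that
\begin{equation}
\|F(\tau)\|\leqslant n^{O(1)}2^{-3K\alpha_0}. \label{eq:near}
\end{equation}

For $Q_1\leqslant j\leqslant4K$ we have $\binom nj\geqslant(n/j)^j\geqslant n^{Q_1/2}\geqslant2P_{DQ_4}$, because $Q_4\leqslant\Lambda Q_1$. By (R) with $v=Q_4$, all of $W_j$ has length $\lambda_j(\tau)$.

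For $j<Q_1$, use (R) with $v=Q_2$. A subgroup $V\subset W_j$ whose length is not $\lambda_j(\tau)$ has $|V|P_j<2P_K$. By Lemma~\ref{lem:typ}(ii), its Kraft sum is at most $n^{O(1)}P_K2^{-\tau}$. The same bound holds for $|V|2^{-\lambda_j(\tau)}$.

Consequently, $F(\tau)$ differs by at most $n^{O(1)}2^{-3K\alpha_0}$ from $2^{\lambda_{4K}(\tau)}$ times the Kraft sum of the weights up to $4K$. The latter product is an integer, because the whole Kraft sum is $1$ and all remaining codewords have length at most $\lambda_{4K}(\tau)$. This proves (\ref{eq:near}).

Now let $2K\leqslant j<3K$, and let $\tau$ cross a point $\xi\equiv j\alpha_0\pmod1$. Only the $j$-th term of $F$ changes, and it changes by $\binom nj2^{-e}$, where $e$ is an integer with
\begin{equation*}
K\alpha_0-2\leqslant e\leqslant2K\alpha_0+2 .
\end{equation*}
By Kummer's theorem, the exponent of $2$ in $\binom nj$ is at most $\log n$, which is less than $e$. So the jump is not an integer, and its distance from $\mathbb Z$ is at least $2^{-2K\alpha_0-2}$. Since $K\alpha_0$ is at least a positive power of $n$, inequality (\ref{eq:near}) fails on at least one side of $\xi$.

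\paragraph{Step 4: how often a split is forced.}
We use the standard bound $\|d\alpha_0\|>1/(2v_i)$ for $0<d<v_i$. Let $\Delta$ be an interval of length at least $1/(2Q_1)$. The points of $\{j\alpha_0:0\leqslant j<Q_1\}+\mathbb Z$ are more than $1/(2Q_1)$ apart. So $\Delta$ has a subinterval of length $1/(16Q_1)$ at distance at least $1/(16Q_1)$ from these points and from the ends of $\Delta$. By (G) for $\alpha_0$ with $v=Q_2$, this subinterval contains a point $\xi$ as in Step~3.

The discontinuities of $F$ are more than $1/(2Q_3)$ apart. Since $\Lambda_0$ is large, all $\tau$ with $1/(8Q_3)\leqslant|\tau-\xi|\leqslant1/(4Q_3)$ are admissible and lie in $\Delta$. On one side of $\xi$ they violate (\ref{eq:near}). Thus $\Delta$ contains an interval of length $1/(8Q_3)$ such that, whenever $\tau(\alpha)$ lies in it modulo $1$, every optimal code splits a group with weight in $[Q_1,Q_3)$.

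Choose $2^{-r}\in[1/(2Q_1),1/Q_1)$ and $2^{-r'}\in(1/(32Q_3),1/(16Q_3)]$. In each dyadic interval of length $2^{-r}$ in $[0,1)$, select one dyadic interval of length $2^{-r'}$ that forces a split. Let $\mathcal A$ be the union of the selected intervals.

For uniform $\tau$, the event $\mathcal A$ depends only on the first $r'$ binary digits. Whatever the first $r$ digits are, its conditional probability is $2^{r-r'}\geqslant1/(32\Lambda)$. The value of $r$ for the next quadruple exceeds $r'$. Hence the events belonging to our $\Omega(\log n)$ quadruples are independent. By Chernoff's bound, at least $c\log n$ of them occur, except with probability $O(n^{-c})$.

The ranges $[Q_1,Q_3)$ are disjoint, so these events give distinct split groups. Finally, $d\tau/d\alpha=np$ lies in $[n/2,n]$. This proves (\ref{eq:meas}), and completes the proof of Theorem~\ref{th:bern}.

\section{Proof of Theorem \ref{th:kt}}

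Constants here depend on $C$. From (\ref{eq:kt}) we have
\begin{equation}
\frac{P_k}{P_{k+1}}=\frac{n+t-k-s-1/2}{k+s+1/2}. \label{eq:ratio}
\end{equation}
Let $K=\min(n,\lfloor(n+t)/2-s\rfloor)$. Then $P_k$ is non-increasing for $0\leqslant k\leqslant K$. By the symmetry $(k,s)\mapsto(n-k,t-s)$, it is enough to count the split groups in this range. We may also ignore the weights within $n^{2/3}$ of its ends.

Cut the rest into consecutive blocks $U=[k,k+h)$, where $h=\lfloor\kappa d\rfloor$, $d=\min(k,K-k)$, and $\kappa$ is a small constant. There are $O(1)$ blocks for each dyadic range of $d$. Let $J=[k+h,k+2h)$. For $k'\in U$ and $j\in J$ we have $\min(j,n-j)\geqslant d/2$, and so
\begin{equation*}
\binom nj\geqslant\left(\frac nd\right)^{d/2},\qquad
1\leqslant\frac{P_{k'}}{P_j}\leqslant\left(\frac{(C+1)n}{d}\right)^{2\kappa d}.
\end{equation*}
Since $n/d\geqslant2$, a small $\kappa$ ensures that $j$ supports $k'$ for large $n$.

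Extend $f(k)=\log P_k$ to real arguments by (\ref{eq:kt}). The second derivative of $\ln\Gamma(x)$ is of order $1/x$ for $x\geqslant1/2$. So on $[k,k+2h]$ the function $f''$ lies between constant multiples of $\lambda=1/(k+s)$, and $1/((C+1)n)\leqslant\lambda\leqslant1/d$.

We use two classical estimates~\cite{KuN}. Van der Corput's second derivative test gives, for $m\geqslant1$ and for $G=U$ or $G=J$,
\begin{equation*}
T_m:=\Big|\sum_{j\in G}e^{2\pi imf(j)}\Big|=O\left(h(m\lambda)^{1/2}+(m\lambda)^{-1/2}\right).
\end{equation*}
The Erd\H os--Tur\'an inequality says that the number of $j\in G$ with $f(j)$ in a given arc differs from $h$ times the length of the arc by $O(h/M+\sum_{m\leqslant M}T_m/m)$, for any $M\geqslant1$. With $M=\lceil\lambda^{-1/3}\rceil$, both errors are at most some
\begin{equation*}
R=O(h\lambda^{1/3}+\lambda^{-1/2})=O(d^{2/3}+n^{1/2}).
\end{equation*}

By (Y1), $h\,|Y(J)|\leqslant R$. By (Y3), $U$ therefore contains at most $2R$ split groups. Summing over the blocks gives $\sigma=O(n^{2/3})$.

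\section{Proof of Theorem \ref{th:count}}

By symmetry, and since $p=1/2$ needs one code, we may work with $\alpha\in(0,A]$. A {\em Farey cell of order $h$\/} is the interval between two consecutive fractions with denominators at most $h$.

\subsection{Lower bound}

Suppose that one code is optimal for two values $\alpha<\alpha'$. For $j<k$ in $[(1-\eta)n,n]$, relation (\ref{eq:supp}) gives $|\ell_j-\ell_k-(k-j)\alpha|\leqslant1$, and likewise for $\alpha'$. So if $\alpha<u/d<\alpha'$, then $\ell_{k-d}-\ell_k=u$ whenever $k-d$ and $k$ are both in this range.

Let $u/d$ and $u'/d'$ both lie in $(\alpha,\alpha')$, with $d,d'\leqslant\eta n/2-1$. Take $d+d'$ consecutive weights in the range. Walk among them by stepping up by $d$ when possible, and down by $d'$ otherwise. This is a rotation modulo $d+d'$, so it returns to its start after $d'$ steps up and $d$ steps down. Adding the changes in $\ell_k$ gives $d'u=du'$.

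Hence one code is optimal for at most three fractions with denominator at most $\eta n/2-1$. A fixed interval contains $\Omega(n^2)$ such fractions, so $M_n=\Omega(n^2)$.

\subsection{Ties in Huffman's algorithm}

A run of Huffman's algorithm lists the $2^{n+1}-1$ nodes of the tree by non-decreasing probability, and the $i$-th internal node is the parent of the nodes in positions $2i-1$ and $2i$ (cf.~\cite{Gallager}). The list of probabilities is determined by $\alpha$. Leaves and internal nodes of equal probability may be interleaved arbitrarily. Call $\alpha$ a {\em $k$-tie\/} if some internal node has probability $P_k$.

\begin{lemma}\label{lem:tie}
An open Farey cell of order $k$ contains at most two $k$-ties.
\end{lemma}

\begin{proof}
Let $L(\pi)$ and $H(\pi)$ count the leaves and the internal nodes with probability less than $\pi$. The pairing rule shows that $H(2\pi)$ is within $1/2$ of $(L(\pi)+H(\pi))/2$. (The same count for packages appears in~\cite{Dyn}.) Iterating,
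\begin{equation*}
\Big|H(P_k)-\sum_{m\geqslant1}2^{-m}L(2^{-m}P_k)\Big|\leqslant1 .
\end{equation*}
The sum depends only on which inequalities $(k-j)\alpha>m$ hold, so it is constant on the cell. Thus the integer $H(P_k)$ takes at most three values there.

The internal nodes of probability at most $P_k$ are the same as in a run on the words of weight less than $k$ alone. In that run every node probability is a non-decreasing function of the leaf probabilities, homogeneous of degree one. This is because merging the two smallest entries preserves the coordinatewise order of sorted lists.

Divide all probabilities by $P_k$. Passing from $\alpha$ to $\alpha'>\alpha$ multiplies each of these leaves by at most $2^{\alpha-\alpha'}<1$. So an internal node that is at most $1$ at $\alpha$ is less than $1$ at $\alpha'$. Hence $H(P_k)$ is non-decreasing in $\alpha$, and it increases strictly after each $k$-tie. The lemma follows.
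\end{proof}

The {\em profile\/} of a code is the multiset of lengths in each group. Call $\alpha$ a {\em breakpoint\/} if two runs give different profiles. For each profile, the set of $\alpha$ where some run produces it is closed in $(0,A]$. By connectedness, one profile serves any interval that contains no breakpoint. It remains to count the breakpoints.

Let $b_l$ be the number of nodes of depth at least $l$. These nodes occupy the first $b_l$ positions, and $b_{l+1}$ is twice the number of internal nodes among them. Call a maximal stretch of equal probabilities in the list {\em mixed\/} if it contains both leaves and internal nodes. If positions $b_l$ and $b_l+1$ never lie in one mixed stretch, then by induction all runs have the same $b_l$ and the same profile.

At a breakpoint, take the least $l$ for which these positions do lie in one mixed stretch, and let $P_k$ be its probability. This $b_l$ is common to all runs, and we can put a leaf in either position. So $\alpha$ is a $k$-tie, some optimal code gives a word of $W_k$ a length at most $l-1$, and some optimal code gives a word of $W_k$ a length at least $l$. We call $k$ the {\em witness\/} of the breakpoint.

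\subsection{Counting the breakpoints}

By Lemma~\ref{lem:tie} there are $O(k^2)$ $k$-ties in $(0,A]$. So $O(n^2)$ breakpoints have a witness $k\leqslant n^{2/3}$. We cover the other witnesses by the ranges in (\ref{eq:above}), with $z$ running through a geometric progression in $[n^{2/3}/2,(1-\theta)n]$.

Fix $z$, and put $h=\lfloor\kappa z\rfloor$ for a small constant $\kappa\leqslant\theta/3$. Fix a closed Farey cell of order $h$, and let $u/v$ be its endpoint with the smaller denominator. The other denominator exceeds $h/2$. So the cell has length at most $2/(vh)$, and (G) holds with this $v$ throughout the cell.

\begin{lemma}\label{lem:stab}
Over all positive $\alpha$ in the cell and all optimal codes, the intervals $Y(z)$ lie in one interval of length $O(n/(vz))$.
\end{lemma}

\begin{proof}
Put $\delta=3/v$. Let $\phi$ and $\phi'$ be optimal for $\alpha$ and $\alpha'$, and let $y$ and $y'$ belong to their respective intervals $Y(z^*)$. We claim that
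\begin{equation}
y'-y\leqslant n|\alpha-\alpha'|+4\delta . \label{eq:stab}
\end{equation}
Suppose not, and consider the weights with $|k-np|\leqslant3\theta n/4$. Since $|\alpha-\alpha'|=o(1)$, Lemma~\ref{lem:typ}(i) applies to both codes. For $w\in W_k$ it gives
\begin{equation*}
|\phi(w)|+k\alpha\leqslant y+1+\delta,\qquad|\phi'(w)|+k\alpha>y+3\delta .
\end{equation*}
Hence $|\phi'(w)|\geqslant|\phi(w)|$ on all these groups.

By (G), there are a weight $k$ with $|k-np|\leqslant h$ and an integer $m$ with $y+2\delta\leqslant m+k\alpha\leqslant y+3\delta$. On this $W_k$ we have $|\phi(w)|\leqslant m<|\phi'(w)|$. By Lemma~\ref{lem:typ}, the Kraft sum of $W_k$ under $\phi$ is of order $\Pr(W_k)$. This is at least $e^{-O(\kappa^2n)}/(n+1)$, which exceeds $e^{-c_0n/2}$ if $\kappa$ is small.

So the groups under consideration contribute at most $1-\Omega(e^{-c_0n/2})$ to the Kraft sum of $\phi'$. This contradicts Lemma~\ref{lem:typ}(iii), and proves (\ref{eq:stab}).

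The right side of (\ref{eq:stab}) is $O(n/(vz))$, and the two codes can be interchanged. By (C), $Y(z)$ is within $O(\log(2n/z)/v)=O(n/(vz))$ of $Y(z^*)$ for each code.
\end{proof}

Let $k$, in the range (\ref{eq:above}), be the witness of a breakpoint $\alpha$ in the cell. Apply (Y2) to the two codes in the definition of a witness. It shows that $l-1+k\alpha$ is at least $\min Y(z)$ for the first code, and at most $\max Y(z)$ for the second. So $l-1+k\alpha$ lies in the interval of Lemma~\ref{lem:stab}.

Since $k\alpha=ku/v+O(1/v)$, the residue of $k$ modulo $v$ takes $O(n/z)$ values. Hence the cell admits only $O(n/v)$ witnesses in this range.

Let $u'/v'$ be the other endpoint of the cell. Every reduced fraction in the cell has the form $(au+bu')/(av+bv')$ with integers $a,b\geqslant0$. As $k\leqslant2z$ and $v'>h/2$, only $O(z/v)$ of them have denominator at most $k$. By Lemma~\ref{lem:tie}, the cell contains $O(z/v)$ $k$-ties for each $k$.

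Finally, $O(v)$ cells in $[0,A]$ have smaller denominator $v$. The number of breakpoints for this $z$ is therefore
\begin{equation*}
O\Big(\sum_{v\leqslant h}v\cdot\frac nv\cdot\frac zv\Big)=O(nz\log n).
\end{equation*}
Summing over the geometric progression of $z$ gives $M_n=O(n^2\log n)$, as claimed.

\end{document}
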